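# A Short Proof of the Path Induction Bounds for Fixed Stage Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hardwick and Stout showed that a deterministic allocation procedure with two Bernoulli arms, sample size $n$ and fixed stage sizes can be evaluated $v$ times in $\Theta(n^4+vn^3)$ time and $\Theta(n^3)$ space. Here decisions depend only on the stage and the observed counts, and exact arithmetic has unit cost. We derive this theorem from one identity. On a table of path counts, an observation can be undone as cheaply as it is made, so an entire stage reduces to Horner's rule. The proof needs no sorting, binomial coefficients, interleaving of steps or charging argument, and it also applies to randomized procedures. For completeness we prove their other bounds as well, except for the $\Theta(n^4)$ running time stated for three stages of data-dependent size. The published method can take $\Omega(n^5)$ time in that case, and we obtain $O(n^{9/2})$.

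**Keywords:** path induction, backward induction, adaptive allocation, staged sampling, Horner's rule

**AMS Classifications:** 62L10, 68Q25

## 1 Introduction

In an adaptive clinical trial, the responses of earlier patients determine the treatments given to later ones. Before adopting such a design, an investigator will want its error rates and expected losses at many values of the unknown success probabilities. Backward induction supplies these exactly, but it must be rerun for each value. *Path induction*, due to Hardwick and Stout [4, 5], counts once the outcome sequences that lead to each terminal state. Each evaluation is then a sum over the terminal states alone.

The difficulty lies in obtaining the counts cheaply. When $n$ observations on two Bernoulli arms are taken in stages, a state can have $\Theta(n^2)$ successors, and counting arc by arc can take $\Theta(n^5)$ time even if the stage sizes are fixed. Theorem 5.1 of [5] says that $\Theta(n^4)$ time and $\Theta(n^3)$ space suffice for fixed stage sizes, just as for fully sequential sampling. We treat this as the main theorem, together with the general and fully sequential results on which it rests.

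The proof in [5] divides each stage into an arm 1 step, carried out with binomial coefficients, and an arm 2 step, carried out one observation at a time. To save space, it sorts the states by their allocations and interleaves the two steps. To bound the time, it charges the binomial work to the states of a fully sequential model. The backward version is left to the reader.

We replace this construction by the identity

$$A^{d-b}B^b=A^d(A^{-1}B)^b,$$

where $A$ and $B$ each add one observation, on arms 1 and 2 respectively. In words, all $d$ observations of a stage are assigned to arm 1, and $b$ of them are traded for observations on arm 2. A trade costs one sweep through a table, and Horner's rule lets all states share the same sweeps. Transposing the identity gives the backward algorithm.

The ingredients are old. Extracting a power and applying Horner's rule to a ratio is how Schumaker and Volk [8] evaluate polynomials in Bernstein form. Dividing out one Bernoulli factor underlies the difference algorithm for the Rasch model (see [1]). The equal cost of a linear map and its transpose is the transposition principle [2]. Later computational work on two-armed designs is surveyed in [6], and parameter-free path weights remain in use for fully sequential trials [3]. We know of no proof of the staged bounds other than that in [5].

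Sections 2 and 3 prove Theorems 2.1 and 3.1 of [5]. These were already short, and only the presentation changes. Section 4.1 contains the new argument. Sections 4.2 and 4.3 treat data-dependent stage sizes, and Section 4.4 gives the comparison figures for simple backward induction. Together these establish all of Theorem 5.1 of [5], and all of its Theorem 5.2 **except the two improved time bounds for three stages**. Randomized procedures are treated in Section 5.

We use the cost model of [5]. An exact arithmetic operation takes unit time, and a number takes unit space. Storage for the procedure itself is not counted. A decision can be looked up in constant time, and the successors of a state, with their multiplicities, can be listed in constant time each. The symbol $\Theta$ describes the worst case of the algorithm in question.

## 2 General Case

A deterministic procedure is described by a finite acyclic graph of *states*, with initial state $0$. A state determines the next action, and it records how often each outcome has occurred on each arm. Observations are independent given the parameters. Hence all outcome sequences, or *paths*, leading to a state $\tau$ have the same probability $\pi(\tau)$. This remains true after averaging over a prior.

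An *evaluation* is the computation of $\mathrm E\,C$, where the criterion $C$ is a function of the terminal state. Put $h(\tau)=\pi(\tau)C(\tau)$ at terminal states and $h=0$ elsewhere. As in [5], we assume that the $t$ terminal values of $h$ can be produced in $O(t)$ time and space.

Let $K(\tau,\sigma)$ be the number of outcome sequences that take $\sigma$ directly to $\tau$, and let $e_\sigma$ be the unit vector at $\sigma$. The vector of path counts is $P=(I+K+K^2+\cdots)e_0$, where the sum is finite because the graph is acyclic. Each path ending at $\tau$ contributes $h(\tau)$ to the expectation, so

$$\mathrm E\,C=h^\top P=h^\top(I-K)^{-1}e_0. \tag{1}$$

Only $h$ changes from one evaluation to the next.

**Theorem 2.1** *Suppose a deterministic procedure has $s$ states, of which $t$ are terminal, and an average of $u\ge1$ successors per state. The costs of $v$ evaluations are as follows.*

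| | Time | Space |
|---|---|---|
| Path induction, initialization | $\Theta(su)$ | $\Theta(s)$ |
| Path induction, evaluation | $\Theta(vt)$ | $\Theta(t)$ |
| Backward induction | $\Theta(vsu)$ | $\Theta(s)$ |

**Proof:** Topological sorting [7] numbers the states so that all arcs go upward, in $O(su)$ time and $O(s)$ space. Then $I-K$ is unit triangular with $su$ nonzero entries off the diagonal. A system with this matrix or its transpose is therefore solved by substitution in $\Theta(su)$ time and $\Theta(s)$ space. Path induction solves $(I-K)P=e_0$ once, keeps the $t$ terminal entries, and forms $h^\top P$ for each $h$. Backward induction solves $(I-K)^\top H=h$ for each $h$ and returns $H(0)$. Both are correct by (1). □

Here $H(\sigma)$ is the usual backward induction value $\mathrm E(C\mid\sigma)$, scaled by $\pi(\sigma)$.

## 3 Fully Sequential Procedures

From now on there are two Bernoulli arms and exactly $n$ observations. Decisions depend only on the stage and on the counts $(s_1,f_1,s_2,f_2)$ of successes and failures. The sum of these counts is the *level* of a state. There are $\Theta(n^3)$ terminal states, so by (1) an evaluation takes $\Theta(n^3)$ time and space once their path counts are known.

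At a known level, $f_1$ is redundant. A *table* is an array indexed by $(s_1,s_2,f_2)\in\{0,\dots,n\}^3$. A *sweep* is a pass through a table with constant work per entry, and so takes $\Theta(n^3)$ time. Let $X,Y,Z$ shift a table one place up its three axes, filling with zeros and discarding whatever leaves the cube. These operators commute. An observation on arm 1 or on arm 2 acts on path counts by

$$A=I+X\qquad\text{or}\qquad B=Y+Z,$$

respectively, with one term for each outcome. No path is discarded, since no count exceeds $n$.

A *fully sequential* procedure chooses an arm before every observation. At a given level, let $Q_0$ and $Q_1$ be the diagonal 0–1 matrices selecting the states that choose arm 1 and arm 2. The counts at the next level are $(AQ_0+BQ_1)P$.

**Theorem 3.1** *For deterministic fully sequential allocation of $n$ observations to two Bernoulli arms, the costs of $v$ evaluations are as follows.*

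| | Time | Space |
|---|---|---|
| Path induction, initialization | $\Theta(n^4)$ | $\Theta(n^3)$ |
| Path induction, evaluation | $\Theta(vn^3)$ | $\Theta(n^3)$ |
| Backward induction | $\Theta(vn^4)$ | $\Theta(n^3)$ |

**Proof:** Initialization applies the $n$ matrices $AQ_0+BQ_1$ to $e_0$. Backward induction applies their transposes to $h$, in reverse order. Each application takes one sweep and two tables. □

## 4 Staged Allocations

A staged procedure makes $k$ decisions, each calling for $a$ observations on arm 1 and $b$ on arm 2, with $a+b\ge1$. Let $M_j$ be the matrix taking the path counts before stage $j$ to those after it. Equation (1) becomes

$$\mathrm E\,C=h^\top M_k\cdots M_1e_0.$$

Initialization applies $M_1,\dots,M_k$ to $e_0$, and backward induction applies $M_k^\top,\dots,M_1^\top$ to $h$. Following [5], we call backward induction *simple* if it works arc by arc, and *improved* if it uses a faster way of applying these matrices.

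### 4.1 Fixed Stage Sizes

Suppose the stage lengths $d_1,\dots,d_k$ are set in advance. Fix a stage $j$ and write $d=d_j$. Let $Q_b$ be the diagonal 0–1 matrix selecting the states at which this stage gives $b$ observations to arm 2.

The matrix $A=I+X$ is unit triangular and hence invertible. Put $R=A^{-1}B$. Since $A$ and $B$ commute,

$$M_j=\sum_{b=0}^{d}A^{d-b}B^bQ_b=A^d\sum_{b=0}^{d}R^bQ_b. \tag{2}$$

Applying $R$ takes one sweep. Indeed, $V=RU$ means $AV=BU$, that is,

$$V(s_1,s_2,f_2)=U(s_1,s_2-1,f_2)+U(s_1,s_2,f_2-1)-V(s_1-1,s_2,f_2), \tag{3}$$

where entries outside the cube are zero. This determines $V$ in order of increasing $s_1$. To apply $R^\top$, change each index offset from $-1$ to $+1$ and let $s_1$ decrease.

Figure 1 evaluates (2) by Horner's rule, and its transpose $\sum_b Q_b(R^\top)^b(A^\top)^d$ term by term.

```
Forward: replace P by M_j P        Backward: replace H by M_jᵀ H

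U = 0                              U = (Aᵀ)^d H;  H = 0
for b = d downto 0                 for b = 0 to d
    U = R U + Q_b P                    H = H + Q_b U;  U = Rᵀ U
P = A^d U
```

Figure 1: One Stage of Fixed Length $d$

**Theorem 4.1** *For deterministic allocation of $n$ observations to two Bernoulli arms, in any number of stages of fixed sizes, the costs of $v$ evaluations are as follows.*

| | Time | Space |
|---|---|---|
| Path induction, initialization | $\Theta(n^4)$ | $\Theta(n^3)$ |
| Path induction, evaluation | $\Theta(vn^3)$ | $\Theta(n^3)$ |
| Improved backward induction | $\Theta(vn^4)$ | $\Theta(n^3)$ |

**Proof:** Both halves of Figure 1 are correct by (2). Each uses a constant number of tables and makes $\Theta(d_j)$ sweeps at stage $j$. Since $\sum d_j=n$, a complete pass makes $\Theta(n)$ sweeps. □

As an illustration, take $n=3$ and begin with one observation on arm 1, so that $P=(I+X)e_0$. After a success use arm 1 twice, and after a failure use each arm once. The loop produces $U=(X+R)e_0$. The last line gives $(XA^2+AB)e_0$, which counts the eight paths of the procedure.

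### 4.2 Arbitrary Stage Sizes

When stage lengths depend on the data, the level is no longer known. We then index tables by all four counts, and let $A$ be the sum of the shifts in $s_1$ and $f_1$.

Fix a stage $j$, and let $(a(\sigma),b(\sigma))$ be its allocation at $\sigma$. Let column $\sigma$ of the matrix $G_b$ be $A^{a(\sigma)}e_\sigma$ if $b(\sigma)=b$, and zero otherwise. Then

$$M_j=\sum_{b=0}^{n}B^bG_b. \tag{4}$$

Horner's rule applied to (4) is the method of [5], without the sorting.

**Theorem 4.2** *For deterministic allocation of $n$ observations to two Bernoulli arms, in $k$ stages of arbitrary sizes, $v$ evaluations can be made at the following costs.*

| | Time | Space |
|---|---|---|
| Path induction, initialization | $\Theta(kn^5)$ | $\Theta(n^4)$ |
| Path induction, evaluation | $\Theta(vn^3)$ | $\Theta(n^3)$ |
| Improved backward induction | $\Theta(vkn^5)$ | $\Theta(n^4)$ |

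**Proof:** Use Figure 1 with $d=n$, omitting the powers of $A$. Replace $R$ by $B$, and replace $Q_b$ by $G_b$ going forward and by $G_b^\top$ going backward. For each $b$, one scan of the states finds the nonzero columns of $G_b$. The scans and sweeps cost $\Theta(n^5)$ per stage.

The nonzero entries of $A^ae_\sigma$ are the $a+1$ numbers $\binom ai$, which are read from a precomputed Pascal triangle. Each state contributes to at most one $G_b$, so these entries cost $O(n^5)$ per stage. Only the triangle and a constant number of tables are stored. □

### 4.3 Three Stages of Arbitrary Size

For $k=3$, Theorem 5.2 of [5] states that initialization, and one pass of improved backward induction, take $\Theta(n^4)$ time. The argument there does not account for the arm 1 work in the last stage, which is $a(\sigma)+1$ updates for each starting state $\sigma$.

This work can dominate. Put $r=\lfloor n/8\rfloor$, and allocate $(r,r)$ in the first stage and $(r+s_1,r+s_2)$ in the second. The two arm totals then identify the outcome of the first stage. Hence at least $(r+1)^4$ distinct states are reached, all of level at most $6r$. If the last stage gives $r$ observations to arm 1 and the rest to arm 2, the method makes at least $(r+1)^5$ updates.

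The example does not rule out some other $O(n^4)$ algorithm. We have not found one, and prove the following weaker bound.

**Theorem 4.3** *In the setting of Theorem 4.2 with $k=3$, initialization, or one pass of improved backward induction, can be done in $O(n^{9/2})$ time and $O(n^4)$ space.*

**Proof:** The first two stages have $O(n^4)$ arcs and are processed arc by arc. The last stage ends at level $n$, so its output fits in the three-dimensional tables of Section 3, with the operators $A$ and $B$ defined there. Write $\bar\sigma=(s_1,s_2,f_2)$.

Put $L=\lceil\sqrt n\,\rceil$, and write $a(\sigma)=c(\sigma)L+a'(\sigma)$ with $0\le a'(\sigma)<L$. Bucket the states by $(c(\sigma),b(\sigma))$, in $O(n^4)$ time and space. Let column $\sigma$ of $G_{c,b}$ be $A^{a'(\sigma)}e_{\bar\sigma}$ if $\sigma$ is in bucket $(c,b)$, and zero otherwise. Then

$$M_3=\sum_{c=0}^{\lfloor n/L\rfloor}A^{cL}\sum_{b=0}^{n}B^bG_{c,b}.$$

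The matrices $G_{c,b}$ have $O(n^4L)$ nonzero entries in all, generated as needed from the buckets. Apart from these, each $c$ requires $O(n)$ sweeps of a three-dimensional table, in either direction, as in Figure 1. The total time is $O(n^4L+n^5/L)=O(n^{9/2})$. □

### 4.4 Comparison with Simple Backward Induction

The remaining entries in the theorems of [5] are counts of arcs. As there, we assume $k\ll n$, say $k\le n/8$, and suppose that after the second stage every state of an admissible level is processed. The space bound for $k=2$ presumes that terminal values are computed on demand, in constant time each.

**Theorem 4.4** *Under these conventions, for deterministic allocation of $n$ observations to two Bernoulli arms, simple backward induction has the following worst-case costs for $v$ evaluations.*

| | Time | Space |
|---|---|---|
| $k=2$ | $\Theta(vn^4)$ | $\Theta(n^2)$ |
| $k\ge3$, fixed sizes | $\Theta(vn^5)$ | $\Theta(n^3)$ |
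| $k\ge3$, arbitrary sizes | $\Theta(vkn^6)$ | $\Theta(n^4)$ |

**Proof:** In the three cases, a stage starts from at most $O(n^2)$, $O(n^3)$ and $O(n^4)$ states, respectively. Only two stages' values are held at once. A state with allocation $(a,b)$ has $(a+1)(b+1)$ successors, so the numbers of arcs are $O(n^4)$, $O(n^3\sum d_j^2)=O(n^5)$ and $O(kn^6)$.

Call an allocation large if it gives each arm at least $\lfloor n/8\rfloor$ observations. The first two rows are attained when all allocations in the first $\min(k,3)$ stages are large. The last row is attained when, in each of stages $3,\dots,k$, every state of level between $n/4$ and $n/2$ makes a large allocation. □

## 5 Extensions

### 5.1 Random Allocation

Suppose the stage sizes are fixed, but $b$ is drawn from a distribution that depends on the stage and the current state. Assume that each of its probabilities can be looked up in constant time. As in [5, Section 6.4], weight each path by the product of its allocation probabilities, so that $\mathrm E\,C=h^\top P$ still holds. This amounts to putting the probability of choosing $b$ on the diagonal of $Q_b$.

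The proof of Theorem 4.1 used only that $Q_b$ is diagonal, so *its bounds hold unchanged for these randomized procedures*. The binomial step of [5], by contrast, would have to be repeated for every pair $(\sigma,b)$, at a worst-case cost of $\Theta(n^5)$.

### 5.2 Size of the Numbers

For a deterministic procedure, the forward half of Figure 1 uses only additions and subtractions, and the final counts lie between $0$ and $2^n$. It can therefore be run modulo $2^{n+1}$. Thus inverting $A$ requires no longer integers than exact path counting already does.

In floating point, the subtraction in (3) may cause cancellation, and we make no claim of stability. For deterministic procedures one can instead apply (4) to three-dimensional tables with $b\le d_j$. This recovers the subtraction-free method of [5], again at $O(d_jn^3)$ operations per stage.

## 6 Final Remarks

Equation (2) explains why stages of fixed size cost no more than fully sequential sampling. The allocations available in such a stage lie on the line $a+b=d$, and moving one step along this line costs one sweep, just as taking one observation does. With data-dependent sizes the allocations fill a triangle, which no walk of length $O(n)$ can cover. We leave open whether three such stages can be handled in $O(n^4)$ arithmetic operations.
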